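# Coalitions in Online Scheduling Polls: A Double-Exponential Bound for Strong Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In the team power game of Bredereck, Chen, Niedermeier, Obraztsova, and Talmon, teams under-report their availabilities in a scheduling poll to increase their share of the attendees. We study the existence of $t$-strong Nash equilibria in terms of the coalition size $t$ and an upper bound $a$ on the availabilities.

We decide existence in time $2^{(a+1)^{O(t)}}$ times a polynomial. Within the same time we find the fewest time slots whose removal creates such an equilibrium. Our main result is that, under the Exponential Time Hypothesis, this double-exponential dependence is optimal up to the constant in the top exponent. The lower bound holds for every fixed $t\ge 2$, and also for every fixed $a\ge 1$. Unconditionally, existence is NP-complete for every fixed $t\ge2$. With unrestricted coalitions, it is NP-hard even for one-person teams whose number is logarithmic in the number of time slots.

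## 1 Introduction

Several teams use a poll to schedule a meeting. Each team states how many of its members will come to each time slot, and the slot with the largest total wins. A team wants its share of the attendees to be large. It may therefore hide some of its availability, alone or together with other teams. Bredereck et al. [1] modeled this situation as the *team power game* (TPG). A strategy profile is a *$t$-strong Nash equilibrium* if no coalition of at most $t$ teams can change its declarations so that all its members gain.

For an illustration, take five one-person teams (rows) and two time slots (columns):

$$
A_0=\begin{pmatrix}1&1\\1&1\\1&1\\1&1\\1&0\end{pmatrix}.
$$

If all five meet at the first slot, then three of them can move the meeting to the second, where at most four attend. If four meet at the second slot, then three teams can move it back and meet alone. Thus this poll has no $3$-strong Nash equilibrium.

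How hard is it to recognize the polls that do have one? Bredereck et al. proved coNP-hardness when $t$ is part of the input. They showed that $2$-strong equilibria always exist when the maximum availability $a_{\max}$ is one, and they left the complexity for $t=2$ and $a_{\max}\ge2$ open. They also proposed the *Nash modification problem* of removing as few slots as possible so that an equilibrium exists.

**Table 1.** Existence of a $t$-strong Nash equilibrium for $n$ teams and $m$ slots with $a_{\max}\le a$. Running times omit polynomial factors. ETH is the Exponential Time Hypothesis.

| Restriction | Result |
|---|---|
| none | solvable in time $2^{(a+1)^{O(t)}}$ (Thm. 1) |
| $t$ and $a$ fixed | in P (Cor. 1) |
| $t\ge2$ fixed | NP-complete, even in unary (Cor. 2) |
| $a=1$ and $t=n=O(\log m)$ | NP-hard (Cor. 2) |
| only $t\ge2$ fixed, or only $a\ge1$ fixed | not in time $2^{(a+1)^{t/205}}$ under ETH (Cor. 3) |
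| $a=1$ and $t\ge3$ | may fail to exist (Prop. 1) |

**Main Contributions.** We prove that equilibrium existence and Nash modification are fixed-parameter tractable for $t$ and $a_{\max}$ together, with a double-exponential running time. We then prove a lower bound of the same form under ETH. In particular, the open case $t=2$ is polynomial-time solvable for every constant $a_{\max}$, but strongly NP-complete in general. For $n$ one-person teams and unrestricted coalitions, the optimal dependence on $n$ under ETH is $2^{2^{\Theta(n)}}$. Table 1 lists the results.

**Related Work.** Strategic behavior in scheduling polls was studied by Zou et al. [17] and Obraztsova et al. [15], with different pay-offs. The closest work is [1]. Our Lemmas 1–3 adapt its single-slot lemma, its observation on winning slots, and its safe slots. Gottlob et al. [7] studied the complexity of strong equilibria in general succinct games.

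Cygan, Pilipczuk, and Pilipczuk [3] proved a double-exponential ETH lower bound for Edge Clique Cover. Foucaud et al. [5] proved such bounds for metric graph problems, and Hanaka et al. [8] for core stability in hedonic games of small pathwidth. As in [3, 5], we name variables by subsets of a small universe, and as in [5], we use formulas with three classes of variables. Our algorithm draws on the idea of representative families [13, 14]. The additional difficulty in TPG is that a declaration that prevents one deviation may invite another.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. All vectors have nonnegative integer entries and are compared coordinatewise. For a vector $b$ and a set $C$ of coordinates, let $b(C)=\sum_{i\in C}b_i$, and let $\overline C$ be the complement of $C$. The *total* $|b|$ is the sum of all entries.

**Rules of the Game.** An input is a matrix $A=(a_i^j)$ of true availabilities, with a row for each of $n$ teams and a column $A^j$ for each of $m$ slots. A *profile* is a matrix $B=(b_i^j)\le A$, whose row $i$ is chosen by team $i$. The *winners* are the slots $j$ maximizing $|B^j|$, and

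$$
\operatorname{pay}(B,i)=\min_{j\text{ a winner}} b_i^j/|B^j| .
$$

All pay-offs are zero if $B=0$. Slot $j$ is *full* if $B^j=A^j$.

An *improvement step* of a nonempty coalition is a change of its rows that strictly increases the pay-off of each member. A profile is a *$t$-strong Nash equilibrium* if no coalition of at most $t$ teams has an improvement step. It is *strong* if it is $n$-strong.

**Computational Problems.** Given $A$ and $t$, we ask two questions.

1. *Existence:* does $A$ have a $t$-strong Nash equilibrium?
2. *Nash modification:* what is a largest nonempty set of slots such that $A$, restricted to these slots, has one?

The input length is denoted by $|I|$. We use ETH through the following consequence of the sparsification lemma [9]: satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. We assume that $N\ge2$ and that each clause has exactly three literals, possibly repeated.

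**Illustrating Example.** Add to $A_0$ a third slot, at which only three new one-person teams are available. The new teams are available nowhere else. Leave the first slot empty and make the other two full. The second slot wins with total four. Its attendees gain only at a meeting of at most three people, and such a meeting cannot beat the third slot. The profile is now a strong equilibrium, held in place by the declarations at a losing slot.

## 3 Improvement Steps

Fix a profile $B$. A *move* $(C,k,x)$ consists of a nonempty coalition $C$, a target slot $k$, and integers $1\le x_i\le a_i^k$ for $i\in C$. Its *total* is

$$s=B^k(\overline C)+x(C).$$

The move is *profitable* if $x_i/s>\operatorname{pay}(B,i)$ for all $i\in C$. A slot $j$ *blocks* it if $B^j(\overline C)\ge s$.

**Lemma 1.** *A coalition has an improvement step if and only if it has a profitable move that no slot blocks.*

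**Lemma 2.** *(a) If the unique winner is full, then no move targeting it is profitable. (b) If at least two teams have positive availability at each slot, then every winner of a $1$-strong Nash equilibrium is full.*

Both proofs are in Appendix A.1. We can now verify the opening example.

**Proposition 1.** *The input $A_0$ has no $t$-strong Nash equilibrium for any $t\ge3$.*

*Proof.* By Lemma 2(b), an equilibrium has a unique winner, which is full.

Suppose the first slot wins. The move of teams $1,2,3$ to the second slot has total three or four, so it is profitable. Only two teams remain at the first slot, so it is unblocked.

Suppose the second slot wins. At most three teams declare the first slot. Extend them to a coalition of exactly three and move to the first slot. Each member receives $1/3>1/4$, and at most two teams remain at the second slot. ∎

Thus the guarantee for $t=2$ and $a_{\max}=1$ in [1, Proposition 1] does not extend to larger coalitions. On the other hand, every counterexample has small columns.

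**Lemma 3.** *If $A\neq0$ and $|A^j|\ge2ta_{\max}$ for some slot $j$, then $A$ has a $t$-strong Nash equilibrium.*

*Proof.* Make $j$ full and all other slots empty. No move to $j$ is profitable, by Lemma 2(a). A move of at most $t$ teams to another slot has total at most $ta_{\max}\le A^j(\overline C)$, so $j$ blocks it. ∎

## 4 Finding Nash Equilibria

**Theorem 1.** *For inputs with $a_{\max}\le a$, where $a\ge1$, existence and Nash modification can be solved in time $2^{(a+1)^{O(t)}}\cdot|I|^{O(1)}$. The algorithm also returns a $t$-strong Nash equilibrium on the retained slots.*

It suffices to solve Nash modification. Put

$$p=2ta,\qquad R=p\binom{p+t}{t}.$$

We may assume that $A\ne0$ and, by Lemma 3, that every column has total less than $p$. Each slot then admits at most $\prod_i(a_i^j+1)\le2^p$ declared columns.

An optimal solution retains a nonzero column. Indeed, one full nonzero column together with any number of zero columns is an equilibrium by Lemma 2(a). The zero profile is not an equilibrium of a nonzero input, so we only need to consider nonzero profiles.

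**Options and threats.** We guess a slot $j$, a nonzero vector $w\le A^j$, and a vector $u\le w$. There are at most $m4^p$ guesses. The intention is that $j$ wins with column $w$ and that team $i$ receives at least $u_i/|w|$.

The only *option* for slot $j$ is $(j,w)$. The options for a slot $k\ne j$ are the pairs $(k,b)$ with $b\le A^k$ such that either $|b|<|w|$, or $|b|=|w|$ and $b\ge u$.

A pair $(C,s)$ with $1\le|C|\le t$ is a *threat* of the option $(k,b)$ if there are integers $1\le x_i\le a_i^k$, for $i\in C$, with

$$s=b(\overline C)+x(C)\qquad\text{and}\qquad x_i/s>u_i/|w|\quad\text{for all }i\in C.$$

Let $\Delta$ be the set of all threats of all options. It can be listed in time $2^{O(p)}|I|^{O(1)}$, and every threat has $s\in[p]$. An option $(k,b)$ *blocks* $(C,s)\in\Delta$ if $b(\overline C)\ge s$.

For a set $T$ of options, let $\operatorname{thr}(T)$ be the set of threats of its members. Let $\operatorname{blk}(T)\subseteq\Delta$ be the set of threats blocked by at least one member. A *selection* is a set of options with at most one option per slot. It is *stable* if it contains $(j,w)$ and satisfies $\operatorname{thr}(T)\subseteq\operatorname{blk}(T)$.

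A stable selection is a profile on the slots it uses, with pay-offs at least $u_i/|w|$. By Lemma 1 it is a $t$-strong equilibrium on these slots. Conversely, take a nonzero $t$-strong equilibrium on any set of slots. Let $j$ be a winner with column $w$, and let $u$ be the coordinatewise minimum of the winning columns. The pay-offs are exactly $u_i/|w|$, so by Lemma 1 the equilibrium is a stable selection for this guess.

It remains to find a largest stable selection for each guess. We use the skew two-families theorem of Frankl [6] and Kalai [10]:

> Let $(C_i,Y_i)$, $i\in[r]$, be pairs of disjoint sets with $|C_i|\le t$ and $|Y_i|\le p$. If $C_i\cap Y_{i'}\neq\emptyset$ whenever $i<i'$, then $r\le\binom{p+t}{t}$.

**Lemma 4.** *If sets of options satisfy $\operatorname{blk}(T_0)\supsetneq\dots\supsetneq\operatorname{blk}(T_r)$, then $r\le R$. Moreover, every set of options has a subset of size at most $R$ that blocks the same threats.*

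*Proof.* For $i\in[r]$, choose $(C_i,s_i)\in\operatorname{blk}(T_{i-1})\setminus\operatorname{blk}(T_i)$. Choose an option in $T_{i-1}$ that blocks it, with column $b^{(i)}$, and put $Y_i=\operatorname{supp}(b^{(i)})\setminus C_i$.

Let $i<i'$ and $s_i=s_{i'}$. Since $\operatorname{blk}(T_{i'-1})\subseteq\operatorname{blk}(T_i)$, the column $b^{(i')}$ does not block $(C_i,s_i)$. Hence

$$b^{(i')}(\overline{C_i})<s_i\le b^{(i')}(Y_{i'}),$$

so $C_i$ meets $Y_{i'}$. Each of the $p$ possible values of $s_i$ therefore occurs at most $\binom{p+t}{t}$ times.

For the second claim, start from the empty set and repeatedly add an option that blocks a new threat. The first claim bounds the number of additions. ∎

The next lemma is proved with sunflowers in Appendix A.2.

**Lemma 5.** *Given a set $\mathcal F$ of options, one can compute in time $2^{O(p^2)}|I|^{O(1)}$ a subset $\mathcal F'$ of size $2^{O(p^2)}$ with the following property. For every selection $S\subseteq\mathcal F$ there is a selection $T\subseteq\mathcal F'$ with $|T|\le R$ and $\operatorname{blk}(T)\supseteq\operatorname{blk}(S)$.*

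The options in $T$ may have threats that those in $S$ did not have. We handle this by applying Lemma 5 recursively.

*Proof of Theorem 1.* For $X\subseteq\Delta$, define the procedure $\mathrm{Search}(X)$ as follows.

1. Let $\mathcal F$ consist of the options $o$ with $\operatorname{thr}(\{o\})\cup\operatorname{blk}(\{o\})\subseteq X$. If $(j,w)\notin\mathcal F$, return.
2. Compute $\mathcal F'$ by Lemma 5. For every selection $T\subseteq\mathcal F'$ with $|T|\le R$:
   - If $\operatorname{blk}(T)=X$, add to $T$ an arbitrary option from $\mathcal F$ for every unused slot that has one, and record the result.
   - Otherwise $\operatorname{blk}(T)\subsetneq X$. Call $\mathrm{Search}(\operatorname{blk}(T))$.

We run $\mathrm{Search}(\Delta)$ for every guess and return a largest recorded selection.

Each recorded selection contains $(j,w)$, has all its threats in $X$, and blocks all of $X$. Hence it is stable.

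Now let $S$ be any stable selection, and consider a call with $\operatorname{blk}(S)\subseteq X$. The initial call is of this kind. Stability gives $S\subseteq\mathcal F$, so Step 2 examines some $T$ with $\operatorname{blk}(T)\supseteq\operatorname{blk}(S)$. Either it records a selection using every slot that $S$ uses, or it makes a call of the same kind with a smaller set $X$. Thus a selection at least as large as $S$ is eventually recorded.

By Lemma 4, the recursion has depth at most $R+1$. Each call examines $2^{O(p^2R)}$ selections, so the total time is $2^{O(p^2R^2)}|I|^{O(1)}$. Finally,

$$p^2R^2\le(2ta)^4\bigl(e(2a+1)\bigr)^{2t}=(a+1)^{O(t)}.\qquad∎$$

**Corollary 1.** *For constant $t$ and $a_{\max}$, existence and Nash modification are solvable in polynomial time.*

## 5 A Matching Lower Bound

We now show that, under ETH, the form of the running time in Theorem 1 cannot be improved. We have not optimized the constants.

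**Theorem 2.** *Given a 3-CNF formula $\varphi$ with $N$ clauses and integers $t\ge2$ and $a\ge1$ with*

$$(a+1)^t\ge(30N)^{204},$$

*one can construct in polynomial time an input $A$ with $a_{\max}\le a$ such that:*

1. *if $\varphi$ is satisfiable, then $A$ has a strong Nash equilibrium;*
2. *if $\varphi$ is unsatisfiable, then $A$ has no $t$-strong Nash equilibrium.*

*The input has at least $N$ slots and unary size $N^{O(1)}$. If $a=1$, it has $O(\log N)$ teams.*

**Relation to Avoidance Systems.** We pass through an intermediate problem. An *avoidance system* consists of a finite set $U$, an integer $\lambda\ge1$, a nonempty family of vectors $y_v\in\{0,\dots,\lambda\}^U$, and a family of sets $K_c\subseteq U$. For each $v$ we require that $|y_v|\ge2$ and that $y_v(K_c)\le2$ for at least one $c$.

A vector $z$ *avoids* $K_c$ if $z(K_c)=0$. A *solution* chooses for each $v$ a vector $z_v\le y_v$ with $|z_v|=|y_v|-2$, so that every $K_c$ is avoided by some $z_v$.

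To turn such a system into a poll, put $\Lambda=\lambda|U|$ and choose positive integers $g$ and $\mu\ne2$ with

$$M:=g\mu\ge\Lambda+6.$$

Let $W=\Lambda+2M$. Choose a possibly empty set $D$ disjoint from $U$. For each $c$, choose a vector $f_c$ supported in $K_c\cup D$, with total $\Lambda+M-1$ and with all entries on $K_c$ at least $\lambda$. Let $q$ be an upper bound on the support sizes of the vectors $f_c$.

**Time slots.** We create a *main slot* $\alpha$, a *variable slot* $\beta_v$ for each $v$, and a *clause slot* $\gamma_c$ for each $c$.

**Teams and true availabilities.** The teams form five disjoint groups $U,D,G,H,E$, where $|G|=|H|=g$ and $|E|=\Lambda+M+1$. For each $v$, fix a set $E_v\subseteq E$ of size $\Lambda+M+1-|y_v|>0$. The availabilities are as follows, with unlisted entries zero.

| Teams | $\alpha$ | $\beta_v$ | $\gamma_c$ |
|---|---|---|---|
| $U\cup D$ | $\lambda$ each on $U$ | $y_v$ on $U$ | $f_c$ |
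| $G$ | $\mu$ each | $\mu$ each | $0$ |
| $H$ | $\mu$ each | $0$ | $\mu$ each |
| $E$ | $0$ | $1$ each on $E_v$ | $0$ |
| Total | $W$ | $W+1$ | $W-1$ |

The coalition $G\cup H$ forces $\alpha$ to win. Each variable slot must then give up at least two attendees. Each clause slot tempts its teams with a slightly smaller meeting. Only a variable slot that keeps $W-1$ attendees, none of them from these teams, can block that move.

**Lemma 6.** *If the avoidance system has a solution, then this input has a strong Nash equilibrium. If the input has a $t$-strong Nash equilibrium for some $t\ge g+\max\{g,q\}$, then the system has a solution.*

The proof is in Appendix A.3.

*Proof of Theorem 2.* Let $L=30N$. We use one of two avoidance systems, depending on $a$.

**Large availabilities: $a+1\ge L$.** We first apply the standard transformation of Tovey [16]. If a variable has several occurrences, replace them by distinct copies and force the copies to be equal by a cycle of implications. After negating variables where necessary, each variable occurs positively in one or two clauses and negatively in at most one. No clause contains both signs of a variable. The new formula is equisatisfiable with $\varphi$ and has at most $4N$ clauses.

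Let $U$ be its set of clauses, let $\lambda=3$, and let $K_c=\{c\}$. For each variable $v$, set

$$
y_v(c)=\begin{cases}1&\text{if }c\text{ contains the literal }v,\\2&\text{if }c\text{ contains the literal }\neg v,\\3&\text{otherwise.}\end{cases}
$$

This is an avoidance system. Removing two units from $y_v$ can make it vanish on all clauses containing $v$, or on the clause containing $\neg v$. It cannot make it vanish on clauses of both kinds, or on any other clause. Hence the system has a solution exactly when $\varphi$ is satisfiable. (Such a choice between two small items and one large item is familiar from scheduling reductions [12].)

Take $g=1$, $\mu=\Lambda+6$, and $D=\emptyset$. Let $f_c$ have the single nonzero entry $2\Lambda+5$, at $c$. Then $q=1$, so Lemma 6 applies for every $t\ge2$. Since $\Lambda\le12N$, the maximum availability is at most $24N+5\le a$.

**Small availabilities: $a+1<L$.** Let $\mu=a$ if $a\ne2$, and let $\mu=1$ if $a=2$. Put

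$$\sigma=\mu+1,\qquad \ell=\lceil\log_\sigma L\rceil\ge2.$$

Give each of the at most $3N$ variables $\xi$ of $\varphi$ a distinct word $\omega(\xi)\in[\sigma]^\ell$.

Replace $\xi$ by three copies $\xi^1,\xi^2,\xi^3$, where $\xi^r$ has *class* $r$. In the $r$th literal of each clause, use the copy of class $r$. For each $\xi$, add the six clauses on $\xi^1,\xi^2,\xi^3$ that exclude the nonconstant assignments. The new formula is equisatisfiable with $\varphi$, and each clause has exactly one variable of each class.

For $r\in[3]$, let

$$U_r=(\{r\}\times[\ell]\times[\sigma])\cup S_r^+\cup S_r^-,$$

where the six *sign pairs* $S_r^\pm$ are disjoint sets of two new elements each. Put $U=U_1\cup U_2\cup U_3$ and $\lambda=1$. For a variable $v=\xi^r$, define

$$\operatorname{code}(v)=\{(r,i,\omega(\xi)_i):i\in[\ell]\},$$

and let $y_v$ be the indicator vector of $U_r\setminus\operatorname{code}(v)$. For a clause $c$, let $K_c$ be the union, over its three literals, of the code of the variable and the sign pair given by the literal's class and sign.

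Let $v$ have class $r$, and let $v'$ be the variable of class $r$ in $c$. Then

$$y_v(K_c)=2+|\operatorname{code}(v')\setminus\operatorname{code}(v)|,$$

which equals two if $v=v'$ and is larger otherwise. Every variable occurs in some clause, so this is an avoidance system. Moreover, $z_v$ avoids $K_c$ exactly when $v$ occurs in $c$ and the two removed units form the sign pair of that occurrence.

A satisfying assignment therefore gives a solution: remove $S_r^+$ for true variables and $S_r^-$ for false ones. Conversely, a solution gives a satisfying assignment by making $v$ true exactly when $S_r^+$ is removed.

Here $\Lambda=3\ell\sigma+12$ and $|K_c|=3\ell+6$. Take $g=6\ell+18$. Since $\sigma\le2\mu$, we have $M=g\mu\ge\Lambda+6$. Let $|D|=2g$. Set $f_c=1$ on $K_c$, and spread the remaining $\Lambda+M-1-|K_c|\le2M$ units over $D$, at most $\mu$ per team. Then $a_{\max}=\mu\le a$, and we may take $q=2g+3\ell+6$.

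Since $\sigma<L$ and $\sigma^2\ge a+1$, we have $\ell\le2\log_\sigma L\le4\log_{a+1}L$. Therefore

$$g+\max\{g,q\}=21\ell+60\le51\ell\le204\log_{a+1}L\le t,$$

and Lemma 6 applies.

**Size.** Both constructions have between $N$ and $O(N)$ slots, and their entries are $O(N)$. The first has $O(N)$ teams. The second has $O(\ell\sigma)$ teams, which is polynomial in $N$ and is $O(\log N)$ for $a=1$. ∎

**Corollary 2.** *For every fixed $t\ge2$, deciding whether a $t$-strong Nash equilibrium exists is NP-complete, for both unary and binary inputs. Deciding whether a strong Nash equilibrium exists is NP-hard even if $a_{\max}=1$ and $n=O(\log m)$.*

*Proof.* For hardness, apply Theorem 2 with $a$, respectively $t$, sufficiently large.

For membership in NP, guess a profile. By Lemma 1, checking it amounts to solving one integer linear feasibility problem in at most $t$ variables for each coalition and target slot. For fixed $t$, this takes polynomial time by Lenstra's theorem [11], as in [1, Corollary 1]. ∎

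**Corollary 3.** *Assume ETH.*

1. *Existence of a $t$-strong Nash equilibrium for inputs with $a_{\max}\le a$ cannot be decided in time $2^{(a+1)^{t/205}}|I|^{O(1)}$. This remains true if $t$ is fixed to any value at least two, or if instead $a$ is fixed to any value at least one.*
2. *For $a_{\max}=1$, existence of a strong Nash equilibrium cannot be decided in time $2^{2^{o(n)}}|I|^{O(1)}$.*

*The same bounds hold for Nash modification.*

*Proof.* Fix one of $t$ and $a$, and give the other the least value allowed by Theorem 2. Then $(a+1)^t=O(N^{204})$, with a constant depending on the fixed parameter. An algorithm as in the first claim would decide satisfiability in time $2^{O(N^{204/205})}$, contradicting ETH.

The second claim follows because $a=1$ gives $n=O(\log N)$. Finally, an equilibrium exists exactly when Nash modification removes no slot. ∎

Theorem 1 with $a=1$ and $t=n$ gives time $2^{2^{O(n)}}|I|^{O(1)}$, which matches the second claim.

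## 6 Conclusion

Bounding both the coalition size and the availabilities makes equilibrium existence in TPG tractable. For $t\ge2$, bounding only one of them does not, unless P = NP. Under ETH, the optimal joint dependence has the form $2^{(a+1)^{\Theta(t)}}$. We mention two remaining questions.

**The exact exponent:** Our upper and lower bounds have different constants in the top exponent. For $t=2$, what is the infimum of all $\delta$ for which time $2^{O(a^\delta)}|I|^{O(1)}$ suffices?

**Other tie-breaking rules:** Our proofs use pessimistic pay-offs, under which a tie is enough to block a move. We do not know whether the same bounds hold when ties are broken uniformly at random.

## A Missing Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Given a profitable unblocked move $(C,k,x)$, let the members of $C$ declare $x$ at $k$ and zero elsewhere. Then $k$ is the unique winner and all members gain.

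Conversely, let $B'$ result from an improvement step of $C$. Choose a winner $k$ of $B'$, and let $x$ be the declarations of $C$ at $k$. Every member has positive pay-off, so it declares a positive number at every winner. Hence $(C,k,x)$ is a profitable move, and its total $s$ is the winning total of $B'$.

If $j$ wins in $B'$, then $B^j(\overline C)<|B'^j|=s$. If $j$ does not win, then $B^j(\overline C)\le|B'^j|<s$. So no slot blocks the move. ∎

*Proof of Lemma 2.* (a) Let $j$ be the winner, let $(C,j,x)$ be a move, and put $r=A^j(\overline C)$. The new shares of $C$ sum to

$$\frac{x(C)}{r+x(C)}\le\frac{A^j(C)}{r+A^j(C)}.$$

The right-hand side is the sum of the old pay-offs, so not every member gains.

(b) Let $j$ be a winner that is not full. If a team available at $j$ declares zero there, then its pay-off is zero. Declaring one makes $j$ the unique winner and gives that team a positive pay-off.

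Otherwise at least two teams declare positive numbers at $j$. A team that under-reports at $j$ can add one attendee. This makes $j$ the unique winner and strictly increases the team's share there, so its pay-off increases. ∎

### A.2 Proof of Lemma 5

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *core*. We use the Erdős–Rado lemma [4] in its algorithmic form [2]: a family of more than $d!(h-1)^d$ distinct sets of size $d$ contains a sunflower with $h$ members, and one can be found in polynomial time.

Represent an option $(k,b)$ by the set

$$\{k\}\cup\{(i,r):i\in[n],\ 1\le r\le b_i\},$$

which has size $|b|+1\le p$. Put $h=2^p+R+t+1=2^{O(p)}$. While more than $p\cdot p!\,h^p$ options remain, find a sunflower of $h$ equally large sets and delete one of its members. Let $\mathcal F'$ be the final family. The size and time bounds follow.

Consider one deletion, of an option $o=(k,b)$. We show that every selection $S$ available before it can be replaced by one that omits $o$ and blocks at least the same threats. By Lemma 4 we may assume $|S|\le R$, and there is nothing to show unless $o\in S$.

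The members of the sunflower use distinct slots. Otherwise a slot would lie in the core and have $h>2^p$ options. Hence at least $h-R\ge t+1$ members use slots that $S$ does not use. Replace $o$ by $t+1$ of them. The result is a selection.

For each team $i$, let $\kappa_i$ be its smallest entry among the members of the sunflower. At most one member has a larger entry. Indeed, two such members would both contain $(i,\kappa_i+1)$, which is not in the core.

Now let $|C|\le t$. One of the $t+1$ new options has a column $b'$ with $b'_i=\kappa_i\le b_i$ for all $i\in C$. Since $|b'|=|b|$, we obtain $b'(\overline C)\ge b(\overline C)$. Thus every threat blocked by $o$ is still blocked.

Apply this argument to each deletion in turn. A final application of Lemma 4 reduces the selection to size at most $R$. ∎

### A.3 Proof of Lemma 6

**From a solution to an equilibrium.** Let $(z_v)$ be a solution. We may assume that every $z_v$ avoids some $K_c$. A vector that avoids none is not needed by the solution, and it can be replaced by one that does, because $y_v(K_c)\le2$ for some $c$.

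Define $B$ by letting $U$ declare $z_v$ at $\beta_v$ and making all other declarations truthful. Then $\alpha$ has total $W$ and every other slot has total $W-1$. Team $i$ receives $a_i^\alpha/W$.

Let $(C,k,x)$ be a profitable move with total $s$. We show that it is blocked. By Lemma 2(a), $k\ne\alpha$.

*Target $\gamma_c$.* Here $C\subseteq H\cup K_c\cup D$ and $s\le W-1$. Choose $v$ such that $z_v$ avoids $K_c$. Then $B^{\beta_v}(\overline C)=W-1$, so $\beta_v$ blocks the move.

*Target $\beta_v$.* Here $C\subseteq U\cup G\cup E_v$. The members from $E_v$ must declare one, as they already do. Put $J=C\setminus E_v$ and

$$r=W-1-B^{\beta_v}(J),$$

so that $s=r+x(J)$. We claim that $s\le W-1$ and that $b_i^{\beta_v}>0$ for every $i\in J$.

This is clear if $J=\emptyset$. Otherwise, note that $a_i^{\beta_v}\le a_i^\alpha$ for all $i\in J$. Summing the profitability inequalities over $J$ gives

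$$\frac{A^\alpha(J)}{W}<\frac{x(J)}{r+x(J)}\le\frac{A^\alpha(J)}{r+A^\alpha(J)}.$$

By integrality, $r+A^\alpha(J)\le W-1$. This implies both $s\le W-1$ and $A^\alpha(J)\le B^{\beta_v}(J)$. The latter forces $b_i^{\beta_v}=a_i^\alpha>0$ for all $i\in J$, which proves the claim.

Choose $c$ such that $z_v$ avoids $K_c$. By the claim, $C$ is disjoint from $K_c$. It is also disjoint from $H\cup D$. Hence $B^{\gamma_c}(\overline C)=W-1\ge s$, so $\gamma_c$ blocks the move.

By Lemma 1, $B$ is a strong Nash equilibrium.

**From an equilibrium to a solution.** Let $B$ be a $t$-strong equilibrium with $t\ge g+\max\{g,q\}$. Every slot has at least two available teams, so all winners are full by Lemma 2(b). The three kinds of slots have different true totals, so all winners are of one kind. The availability table also gives, for every slot $j$,

$$B^j(\overline{G\cup H})\le\Lambda+M+1\le2M-5.\tag{1}$$

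*Case 1: the winners are variable slots.* Teams in $G$ receive $\mu/(W+1)$ and teams in $H$ receive zero. Let $G\cup H$ move to $\alpha$, declaring $\mu$ each. The total $s$ satisfies $2M\le s\le W$. The move is profitable and, by (1), unblocked. It involves $2g\le t$ teams, a contradiction.

*Case 2: the winners are clause slots.* Teams in $H$ receive $\mu/(W-1)$ and teams in $G$ receive zero.

Suppose first that $\mu\ge3$. Let $G\cup H$ move to $\alpha$, with one team of $G$ declaring $\mu-2$ and all other members declaring $\mu$. Then $2M-2\le s\le W-2$. The move is profitable and, by (1), unblocked.

Suppose instead that $\mu=1$. Since $\alpha$ does not win, $|B^\alpha|\le W-2$. Starting from $B^\alpha$, add absent teams of $G\cup H$ one at a time, until the total is $W-2$ or all of them are present. Let $C$ consist of all teams of $G\cup H$ that are now present. Since $U$ contributes at most $\Lambda$, we have $|C|\ge2M-2$ in either event.

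The move of $C$ to $\alpha$ thus has total $2M-2\le s\le W-2$ and is profitable. At most two teams of $G\cup H$ lie outside $C$. By (1), every slot $j$ has $B^j(\overline C)\le2M-3$, so the move is unblocked.

In both subcases at most $2g\le t$ teams improve, a contradiction.

*Case 3: $\alpha$ is the unique winner.* Every other slot has total at most $W-1$. Fix $c$, and let $C=H\cup\operatorname{supp}(f_c)$ move to $\gamma_c$ with its true availabilities. This coalition has at most $g+q\le t$ members, and the move has total $W-1$. Each member's availability at $\gamma_c$ is positive and at least its availability at $\alpha$. So the move is profitable, and some slot must block it.

The withdrawal of $H$ leaves at most $W-M<W-1$ attendees at $\alpha$ and at every clause slot. The blocking slot is therefore some $\beta_v$, and it satisfies

$$|B^{\beta_v}|=W-1\qquad\text{and}\qquad B^{\beta_v}(K_c)=0.\tag{2}$$

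For each $v$ with $|B^{\beta_v}|=W-1$, exactly two available attendees are missing at $\beta_v$. The restriction of $B^{\beta_v}$ to $U$ thus has total at least $|y_v|-2$. Decrease it, if necessary, to a vector $z_v$ of total exactly $|y_v|-2$. For all other $v$, choose any $z_v\le y_v$ of that total. By (2), every $K_c$ is avoided by some $z_v$, so these vectors form a solution. ∎
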